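# Treatment Effect Estimation on Networks with Hubs using Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian inference for the expected average treatment effect (EATE) from one observational network on $N$ units rests on a bound on the maximal degree. Emmenegger et al. (2025) require the maximal degree of the dependency graph to be $o(N^{1/4})$. Their augmented inverse probability weighting (AIPW) estimator needs some such bound, because one unit with many more than $\sqrt N$ neighbors can destroy its parametric rate. We construct an estimator that passes this barrier when the covariates are identically distributed. If the propensity score is free of spillover or known, or if treatments do not spill over, only average degrees enter our conditions. The estimator works with arbitrary machine learners, is asymptotically Gaussian, has an asymptotic variance no larger than that of AIPW, and comes with a consistent variance estimator. This gives $\sqrt N$-inference on power-law networks with exponents between 2 and 3. Without spillover on the propensity score, the estimator is efficient. An extension admits hubs under the remaining type of spillover. Lower bounds that hold for all estimators show that the growth conditions are essentially sharp.

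## 1 Introduction

When units interact, the outcome of one unit may depend on the treatments and covariates of others. The EATE (Sävje et al., 2021) is the effect of a unit's own treatment, averaged over the units and over the spillover they receive. Emmenegger, Spohn, Elmer and Bühlmann (2025), henceforth ESEB, estimate it from a single network by cross-fitted AIPW. Their main theorem gives a Gaussian limit at rate $\sqrt N$. Besides the usual conditions of double machine learning, it makes three requirements:

1. the maximal degree $d_{\max}$ of the dependency graph is $o(N^{1/4})$;
2. $d_{\max}$ times the squared error of the learners tends to zero;
3. the variance of the normalized AIPW score stays bounded and converges.

Many social networks have few ties per unit on average but contain hubs. Under a power law with exponent $\alpha\in(2,3)$, the largest degree is of order $N^{1/(\alpha-1)}\gg\sqrt N$. The single treatment draw of such a hub can move the AIPW estimator by much more than $N^{-1/2}$, even if the nuisance functions are known. A better central limit theorem for the AIPW score therefore cannot help.

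Our starting point is that the EATE involves only the law of a hub's variables, and that the other units carry information on this law. We evaluate the fitted outcome model on neighborhoods filled with the data of other units, and we correct its bias with the observed residuals.

### 1.1 Our Contribution and Comparison to Literature

The closest result is the theorem of ESEB. For bounded scores, the criterion of Janson (1988) would relax their first requirement to $d_{\max}\le N^{1/2-\epsilon}$. Ogburn et al. (2024) treat related effects for network degrees $o(\sqrt N)$, and they point out that the best connected units of a power-law network lie outside their theory. For experiments, Li and Wager (2022) and Yu et al. (2026) allow dense networks when each unit has limited influence. Sävje et al. (2021) bound the convergence rate of standard estimators through the average dependency degree, and their bound is parametric if that average is bounded. It diverges for the power laws above. Cao and Leung (2025) and Balkus et al. (2026) study whether neighbors must be removed from the training data. That question concerns the nuisance estimates and leaves the effect of hubs on the score unchanged.

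We make four contributions.

- Theorem 1 replaces the maximal degree by average degrees in requirements 1 and 2, and it removes requirement 3. A bounded average neighborhood size gives a bounded asymptotic variance for all bounded outcome functions.
- Theorem 2 gives confidence intervals under the same conditions.
- Theorem 3 admits hubs in the case that Theorem 1 leaves out.
- Theorems 4 and 5 give lower bounds for the variance and for the growth conditions.

We assume throughout that the covariates are identically distributed. ESEB use a common covariate law for their bootstrap, but their main theorem does not need one.

Several ingredients are borrowed. Integrating a fitted regression over resampled covariates, and the resulting form of the influence function, go back to van der Laan (2014) and Sofrygin and van der Laan (2017), who work with bounded degrees. Cross-fitting is from Chernozhukov et al. (2018), and splitting along two indices appears in Chiang et al. (2022). Yu et al. (2026) let the number of folds grow with the average degree. Our U-statistic computations follow Hoeffding (1948) and Efron and Stein (1981). Lower bounds that fix only the accuracy of the learners are in the spirit of Balakrishnan et al. (2023).

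*Outline of the Paper.* Section 2 contains the model, the estimator and the theorems. Section 3 works out two examples. All proofs are in the appendix.

## 2 Framework and our Pooled AIPW Estimator

### 2.1 Model Formulation

On a known network with units $i\in[N]=\{1,\dots,N\}$, we observe covariates $C_i$, binary treatments $W_i$ and outcomes $Y_i$. They follow the structural equations of ESEB:

$$
\begin{aligned}
Z_i&=f_{z,i}(C_{-i}), & W_i&=\mathbf 1\{U_i\le h^0(C_i,Z_i)\},\\
X_i&=f_{x,i}(W_{-i},C_{-i}), & Y_i&=g^0_{W_i}(C_i,X_i)+\varepsilon_i .
\end{aligned}\tag{1}
$$

The feature maps $f_{z,i}$ and $f_{x,i}$ are known and need not be smooth. The error $\varepsilon_i$ is a function of $(W_i,C_i,X_i,U_i')$ and has mean zero given $(W_i,C_i,X_i)$. All $C_i,U_i,U_i'$ are independent, the $U_i$ and $U_i'$ are uniform on $[0,1]$, and the $C_i$ have a common unknown law. We write $D_i=(C_i,X_i)$, $S_i=(C_i,Z_i,W_i,X_i,Y_i)$ and $\xi_i=(C_i,U_i,U_i')$.

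The *input set* $A_i$ consists of $i$ and all units whose variables appear in $Z_i$, in $X_i$, or in $Z_j$ for a treatment $W_j$ that appears in $X_i$. Thus $S_i$ is a function of $\xi_{A_i}=(\xi_j)_{j\in A_i}$.

### 2.2 Treatment Effect and Identification

With $\tau=g_1^0-g_0^0$, the EATE is

$$\theta_N^0=\frac1N\sum_{i=1}^N\theta_i^0,\qquad \theta_i^0=\mathbb E[\tau(D_i)].$$

Put

$$a_i(h)=\frac{W_i}{h(C_i,Z_i)}-\frac{1-W_i}{1-h(C_i,Z_i)},\qquad \rho_i=a_i(h^0)\,\varepsilon_i .$$

At the true nuisance functions, the AIPW score is $\tau(D_i)+\rho_i$. The variance in the theorem of ESEB is

$$\sigma^2_{\rm AIPW}=\frac1N\operatorname{Var}\Big(\sum_i\big(\tau(D_i)+\rho_i\big)\Big).$$

The next assumption is lifted in Section 2.6. The simulation study of ESEB falls under (a), and their data analysis falls under (b).

**Assumption 1.** One of the following holds: (a) there are no $Z$-features; (b) the $X$-features involve no treatments; (c) $h^0$ is known.

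Set $\zeta_j=(C_j,W_j)$ in case (a), and $\zeta_j=C_j$ otherwise. The $\zeta_j$ are observed and i.i.d. For any fixed $g=(g_1,g_0)$, the function

$$t_i(\zeta_{A_i};g)=\mathbb E[(g_1-g_0)(D_i)\mid \zeta_1,\dots,\zeta_N]$$

is known. It equals $(g_1-g_0)(D_i)$ in cases (a) and (b). In case (c), it is an average over treatments with known probabilities. We abbreviate $t_i=t_i(\cdot\,;g^0)$.

Let $f$ be a function of $\zeta_{A_i}$, and let $J$ be a set of at least $|A_i|$ units. We denote by $\mathbb U_Jf$ the average of $f((\zeta_{\pi(j)})_{j\in A_i})$ over all injections $\pi:A_i\to J$. This U-statistic can be approximated to any accuracy by simulation. Since the $\zeta_j$ are i.i.d., $\mathbb E[\mathbb U_Jt_i]=\theta_i^0$ wherever $J$ lies in the network.

The variance of our estimator is determined by

$$
\gamma_{ij}(z)=\mathbb E[t_i\mid\zeta_j=z]-\theta_i^0,\qquad
\gamma=\frac1N\sum_{i}\sum_{j\in A_i}\gamma_{ij},\qquad
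\sigma_N^2=\mathbb E[\gamma(\zeta_1)^2]+\frac1N\sum_i\mathbb E[\rho_i^2].\tag{2}
$$

### 2.3 Dependency Graph

We write $i\sim l$ if $A_i\cap A_l\neq\emptyset$. In particular, $i\sim i$. Let

$$d_i=|\{l:l\sim i\}|,\qquad q_i=|A_i|,\qquad \bar d=\frac1N\sum_id_i,\qquad \bar q=\frac1N\sum_iq_i .$$

Then $1\le\bar q\le\bar d\le d_{\max}+1$. If the inputs of a unit are itself and its network neighbors, then $\bar q-1$ is the average network degree and

$$\bar d\le \frac1N\sum_j(1+\deg j)^2.\tag{3}$$

### 2.4 Estimation Procedure and Asymptotics

We split the units in two ways, using only the network and the feature maps.

1. Choose disjoint *pools* $J_1,\dots,J_B$ of size $n=\lfloor N/B\rfloor$.
2. Choose a set $R$ of units whose terms are dropped. It must contain every $i$ with $q_i>(n-1)/2$. Partition the other units into *folds* $I_0,I_1,\dots,I_K$. The fold $I_0$ may be empty and receives no residual correction.
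3. For every pair $(k,b)$, let $T_{kb}$ contain the units $l$ whose input set $A_l$ is disjoint from $J_b$ and, if $k\ge1$, from $\bigcup_{i\in I_k}A_i$. Fit $\hat g^{kb}$ and $\hat h^{kb}$ to $(S_l)_{l\in T_{kb}}$ with any learners, where $\hat h^{kb}$ does not use the outcomes.
4. For $i\in I_k$, put $\hat t_{ib}=t_i(\cdot\,;\hat g^{kb})$. Put $\hat\rho_{ib}=a_i(\hat h^{kb})(Y_i-\hat g^{kb}_{W_i}(D_i))$ if $k\ge1$, and $\hat\rho_{ib}=0$ if $k=0$.

The *pooled AIPW estimator* is

$$\hat\theta=\frac1{NB}\sum_{b=1}^B\sum_{i\notin R}\big(\mathbb U_{J_b}\hat t_{ib}+\hat\rho_{ib}\big).\tag{4}$$

Let $e_k$ count the ordered pairs $(i,l)\in I_k^2$ with $i\sim l$. The folds enter our conditions through

$$\Lambda=\frac1N\Big(|I_0|+\sum_{k=1}^K\sqrt{e_k}\Big)^2 .$$

If $I_0=\emptyset$, then $\Lambda\le K\bar d$ by the Cauchy–Schwarz inequality. With few random folds, however, removing neighbors can leave little training data (Cao and Leung, 2025). The following design avoids this, and $\Lambda$ remains of order at most $\bar d$.

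**Lemma 1.** Let $0<\delta\le1/6$ and $\bar d\le\delta^2N$. There is a design with $K=\lceil\bar d/\delta\rceil$ and $B=\lceil\bar q/\delta\rceil$ such that

$$\Lambda\le8\bar d/\delta,\qquad |R|\le6B\bar q,\qquad |T_{kb}|\ge(1-4\delta)N\ \text{ for all }k,b.$$

As in ESEB, we measure the errors of the learners in $L^2$ under the law of each $S_i$. Let $r_g$ bound the error of the outcome model, $r_h$ that of the propensity score, and $r_{gh}$ their product. One may always take $r_{gh}=r_gr_h$. Assumption A in the appendix gives the exact definitions, together with boundedness, overlap and nondegeneracy conditions.

**Assumption 2.** $\bar d+\Lambda+B\bar q^2+|R|^2=o(N)$.

**Assumption 3.** $(\Lambda+B\bar q)\,r_g^2\to0$, $\;r_h\to0$, and $\sqrt N\,r_{gh}\to0$.

**Theorem 1 (Asymptotic distribution of $\hat\theta$).** Under Assumptions 1–3 and A,

$$\sqrt N(\hat\theta-\theta_N^0)=\frac1{\sqrt N}\sum_{i=1}^N\big(\gamma(\zeta_i)+\rho_i\big)+o_P(1)
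\qquad\text{and}\qquad
\frac{\sqrt N(\hat\theta-\theta_N^0)}{\sigma_N}\xrightarrow{d}\mathcal N(0,1),$$

uniformly over the laws in Assumption A. Moreover, $\sigma_N^2\le\sigma^2_{\rm AIPW}$ and $\sigma_N^2=O(\bar q)$.

To compare with ESEB, keep $K$ and $B$ fixed, let $I_0=\emptyset$, and take $R$ minimal, so that $|R|=O(\bar q)$. The conditions that involve the network then read

$$\bar q=o(\sqrt N),\qquad \bar d=o(N),\qquad \bar d\,r_g^2\to0.\tag{5}$$

They follow from requirements 1 and 2 of the introduction. We also do not need the condition $r_h=o(N^{-1/4})$ of ESEB.

With the design of Lemma 1, every learner sees most of the data, and it suffices that

$$\bar q=o(N^{1/4}),\qquad \bar d=o(N),\qquad(\bar d+\bar q^2)\,r_g^2\to0.\tag{6}$$

For bounded $\bar q$, conditions (5) and (6) coincide.

### 2.5 Jackknife Variance Estimator

Let $\hat F_b(J)=N^{-1}\sum_{i\notin R}\mathbb U_J\hat t_{ib}$, and define

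$$\hat\sigma^2=\frac1B\sum_{b=1}^B\Big[(n-1)\sum_{j\in J_b}\big(\hat F_b(J_b\setminus\{j\})-\hat F_b(J_b)\big)^2+\frac1N\sum_{i\notin R}\hat\rho_{ib}^2\Big].$$

No learner is refitted, and no sum over dependent pairs is needed.

**Theorem 2.** Under the assumptions of Theorem 1, $\hat\sigma/\sigma_N\to1$ in probability. Hence $\sqrt N(\hat\theta-\theta_N^0)/\hat\sigma\xrightarrow{d}\mathcal N(0,1)$. Both statements hold uniformly.

### 2.6 Extension to General Spillover

We now drop Assumption 1 and take $\zeta_j=C_j$ and $I_0=\emptyset$. Let $t_i(\cdot\,;g,h)$ be the average of $(g_1-g_0)(D_i)$ over independent treatments $W_j\sim\mathrm{Bernoulli}(h(C_j,Z_j))$. Fix a set $H$ of hubs. Let $s_i(\cdot\,;g,h)$ be the same average taken over the treatments in $H$ only, and put $u_i=s_i-t_i$.

Without further arguments, $t_i$, $s_i$ and $u_i$ refer to $(g^0,h^0)$, and (2) defines $\sigma_N$ as before. For $i\in I_k$, the versions $\hat t_{ib}$, $\hat s_{ib}$ and $\hat u_{ib}$ use $(\hat g^{kb},\hat h^{kb})$. With $u_i$ and $\hat u_{ib}$ evaluated at the observed data, define

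$$\hat\theta^+=\frac1{NB}\sum_b\sum_{i\notin R}\big(\mathbb U_{J_b}\hat t_{ib}+\hat\rho_{ib}+\hat u_{ib}\big),\qquad
\varsigma_N^2=\sigma_N^2+\frac1N\operatorname{Var}\Big(\sum_{i\notin R}u_i\Big).$$

Three further quantities are computed from the features $X_i$ with $i\notin R$:

- $m$ is the largest number of treatments that appear in one $X_i$.
- $\ell$ is the number of pairs $(i,j)$ such that $j\in H$ and $W_j$ appears in $X_i$.
- $d_H-1$ is the maximal degree of the graph that joins two units if their $X$-features share a treatment outside $H$.

**Theorem 3.** Let Assumptions 2, 3 and A hold, with the bound $r_h$ valid for every fit at all units of $[N]$. Suppose that

$$(\Lambda+B\bar q)\,m\,r_h^2\to0,\qquad \ell\,r_h=o(\sqrt N),\qquad d_H=o(N^{1/4}),\qquad d_H^2\,\bar d=o(N).$$

Then $\sqrt N(\hat\theta^+-\theta_N^0)/\varsigma_N\xrightarrow{d}\mathcal N(0,1)$ uniformly. If $H=R=\emptyset$, then $\varsigma_N\le\sigma_{\rm AIPW}$.

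For $H=R=\emptyset$ and fixed $K$ and $B$, all growth conditions follow from those of ESEB. The theorem also goes well beyond their range. Add to a network of bounded degree a bounded number of hubs, each of which feeds its treatment into the $X$-features of up to $N^{3/4}$ units. Let $H=R$ be the set of these hubs. Then learners with errors $o(N^{-1/4})$ give a Gaussian limit at rate $\sqrt N$.

### 2.7 Optimality

Consider case (a), and a law $P$ under which the conditional law of $Y_i$ given $(W_i,D_i)$ is the same for all units. Define $P_s$ by multiplying the law of each $\zeta_i$ by $1+s\gamma$ and the conditional law of each $Y_i$ by $1+s\rho_i$. For small $|s|$, the law $P_s$ belongs to the same model.

**Theorem 4 (Efficiency).** In this setting, assume A(i) and $\bar q=o(\sqrt N)$. For every $u>0$,

$$\liminf_{N\to\infty}\ \inf_T\ \sup_{|s|\le u/(\sqrt N\sigma_N)}\ \frac N{\sigma_N^2}\,\mathbb E_{P_s}\big[(T-\theta_N^0(P_s))^2\big]\ \ge\ \frac{u^2}{u^2+\pi^2},$$

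where the infimum is over all estimators.

Letting $u\to\infty$ shows that the variance in Theorem 1 equals the local asymptotic minimax bound. We next turn to the growth conditions.

**Theorem 5 (Limits for all estimators).**

(i) Take disjoint stars of equal size, so that $\bar q<3$ and $\bar d$ is the size of a star. For every $r\in(0,1]$, there is a family of laws in case (a) on which fixed learners achieve $r_g=r$ and $r_h=0$, and on which every estimator $T$ satisfies

$$\sup_PP\Big(|T-\theta_N^0|\ge\frac r8\sqrt{\bar d/N}\Big)\ge\frac15 .$$

(ii) For every $a>0$, there are networks with $\bar q=\bar d\sim a\sqrt N$ and laws $P_{N,\mu}$, $\mu\in[1,2]$, in case (a), with known nuisance functions and $2\le\sigma_N\le\sigma_{\rm AIPW}=O(1)$, such that the following holds. There are no estimators $T_N$ for which $\sqrt N(T_N-\theta_N^0)$ has a centered Gaussian limit for every $\mu$, whatever the limiting variances.

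(iii) Take one star with $\ell\ge2$ leaves, and let all other units be isolated. For every $r\in(0,1/4]$, there are two laws of the form (1) on which fixed learners achieve $r_g=0$ and $r_h=r$, and for which every estimator satisfies $\max_PP(|T-\theta_N^0|\ge r\ell/N)\ge1/4$.

Part (i) shows that the rate $\sqrt N$ requires $\bar d\,r_g^2=O(1)$ in general. Part (ii) shows that $\bar q=o(\sqrt N)$ in (5) cannot be relaxed to $O(\sqrt N)$. Part (iii) shows that without Assumption 1, the rate $\sqrt N$ requires $\ell r_h=O(\sqrt N)$ in general. Thus Assumption 1 cannot simply be deleted from Theorem 1.

## 3 Examples

In both examples there are no $Z$-features, and spillover comes from direct neighbors. For the comparisons with AIPW, we take $h^0=1/2$, $g_0^0=0$, $g_1^0(c,x)=x$ and independent symmetric errors $\pm1$.

### 3.1 Power-Law Networks

Suppose that the $j$th largest network degree is at most a constant times $(N/j)^{1/(\alpha-1)}$, with $2<\alpha<3$. Then $\bar q=O(1)$, and (3) gives $\bar d=O(N^{(3-\alpha)/(\alpha-1)})$. With the design of Lemma 1, Theorems 1 and 2 give intervals of length $O_P(N^{-1/2})$ for any features and any bounded outcome functions. Learners with errors $o(N^{-1/4})$ cover every $\alpha\ge7/3$. Learners with errors $N^{-1/2+o(1)}$ cover every $\alpha>2$.

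For the comparison, let $X_i$ be the fraction of treated neighbors, and assume that no unit is isolated. Let $w_j$ be the sum of $1/\deg i$ over the neighbors $i$ of $j$. With the true nuisance functions, the error of AIPW is

$$\frac1N\sum_jw_j\big(W_j-\tfrac12\big)+\frac1N\sum_i\rho_i,$$

and all summands are independent. Hence

$$\sigma^2_{\rm AIPW}=4+\frac1{4N}\sum_jw_j^2,\qquad\text{whereas}\qquad\sigma_N^2=4+\frac14 .$$

Suppose that one unit has of the order of $N^{1/(\alpha-1)}$ neighbors of bounded degree. Its two-valued summand alone then prevents AIPW from being $\sqrt N$-consistent.

### 3.2 A Few Large Stars

Here the rates of the learners can be checked directly. Take $L$ equal stars, where $L\to\infty$, $L=o(N)$ and $3$ divides $L$. There are no covariates, and $X_i$ indicates whether some neighbor is treated. The error of AIPW is dominated by the mean treatment of the $L$ centers, so it has exact order $L^{-1/2}$.

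Divide the stars into three equal groups, and use these as both folds and pools, with $R=I_0=\emptyset$. Every training set contains a whole group. With probability tending to one, each of the four cells $(w,x)$ then holds a fixed fraction of all units. Cell means and the treatment frequency therefore have errors $O_P(N^{-1/2})$, and we may take $r_g=r_h=L^{1/4}N^{-1/2}$. Since $\bar q<3$ and $\bar d=N/L$, Assumptions 2 and 3 hold.

For $L\asymp\log N$, AIPW thus converges at rate $(\log N)^{-1/2}$, while $\hat\theta$ is asymptotically Gaussian at rate $N^{-1/2}$.

## 4 Conclusion

Hubs need not prevent Gaussian inference for the EATE at the parametric rate. If their variables follow the same law as those of other units, they can be integrated out, and average degrees take the place of the maximal degree. This common law is a substantive assumption and should be examined in applications.

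Some questions remain open. We do not know whether the stronger conditions on $\bar q$ in (6) are needed to keep the training sets large on every network. We have proved efficiency only in case (a), and we give no variance estimator for Theorem 3.

## Appendix A: Assumptions and Additional Definitions

We write $\|\cdot\|$ for the $L^2$-norm. For a possibly random function $f$, we write $\|f\|_i$ for its $L^2$-norm under the law of $S_i$, with $f$ held fixed. The network, the design and the set $\mathcal P_N$ of laws of the form (1) may change with $N$.

**Assumption A.** There are constants $M,c_0>0$ and deterministic sequences $r_g,r_h,r_{gh}$ such that the following holds for all $P\in\mathcal P_N$.

(i) $|Y_i|\le M$, $|g_w^0|\le M$, $c_0\le h^0\le1-c_0$ and $\sigma_N\ge c_0$.

(ii) All fits satisfy $|\hat g_w^{kb}|\le M$ and $c_0\le\hat h^{kb}\le1-c_0$.

(iii) With probability tending to one uniformly over $\mathcal P_N$, for all $k,b,w$ and all $i\in I_k$,

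$$\|\hat g_w^{kb}-g_w^0\|_i\le r_g,\qquad \|\hat h^{kb}-h^0\|_i\le r_h,\qquad \|\hat g_w^{kb}-g_w^0\|_i\,\|\hat h^{kb}-h^0\|_i\le r_{gh}.$$

Since $|a_i(h^0)|\ge1$, the bound on $\sigma_N$ holds if the average error variance is at least $c_0^2$. Part (ii) can be enforced by truncation. The constants hidden in $\lesssim$ depend only on $M$ and $c_0$.

We make two reductions. First, we argue along an arbitrary sequence $P_N\in\mathcal P_N$, which gives uniformity.

Second, we may assume that (iii) holds surely. Replace $\hat h^{kb}$ by $h^0$ if it violates its own bound. Then replace $\hat g^{kb}$ by $g^0$ if one of the other two bounds is violated. This changes the estimators only on an event of vanishing probability. The modified fits are still functions of their training data, and $\hat h^{kb}$ still uses no outcomes.

By construction, the fits with index $(k,b)$ are independent of the family of all $\xi_j$ with $j\in J_b$ or, if $k\ge1$, $j\in\bigcup_{i\in I_k}A_i$. Assumption 2 gives $n\to\infty$, $n\asymp N/B$ and $|I_0|\le\sqrt{N\Lambda}=o(N)$.

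## Appendix B: Supplementary Lemmata

**Proof of Lemma 1.** We use the following observation. Sort nonnegative weights in decreasing order, and cut the list into consecutive batches of size $K$. A group that receives at most one item per batch has weight at most the largest weight plus $1/K$ of the total weight. Indeed, its item from any batch after the first weighs no more than the average of the preceding batch.

*Pools.* Let $p_j=|\{i:j\in A_i\}|$. Then $\sum_jp_j=N\bar q$. Also $p_j^2\le N\bar d$, because the units counted by $p_j$ are pairwise adjacent. Sort the units by $p_j$, cut the list into batches of size $B$, and give each pool one unit from every full batch. A pool then excludes at most $\sqrt{N\bar d}+N\bar q/B\le2\delta N$ units from training.

*Dropped units.* Since $B\le2\bar q/\delta\le N/3$, we have $n-1\ge N/(3B)$. The minimal $R$ therefore has at most $2N\bar q/(n-1)\le6B\bar q$ elements.

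*Folds.* Let $I_0=\{i\notin R:d_i>\delta N\}$, so that $|I_0|\le\bar d/\delta$. Sort the remaining units by $d_i$ and cut the list into batches of size $K$. Assign the batches to $I_1,\dots,I_K$ by independent uniform injections. A fold excludes at most $\delta N+N\bar d/K\le2\delta N$ units, which proves the bound on $|T_{kb}|$.

Two distinct units share one of these folds with probability at most $1/K$. Hence some assignment has $\sum_{k\ge1}e_k\le N+N\bar d/K$. For this assignment,

$$\Lambda\le\frac{2|I_0|^2}N+\frac{2K}N\sum_{k\ge1}e_k\le2\bar d+2(K+\bar d)\le\frac{8\bar d}\delta.\qquad\square$$

**Lemma 2.** Let $|J|=n$, and let $f$ be a bounded function of $q\le(n-1)/2$ of the $\zeta_j$. Put

$$\mathcal J(f)^2=(n-1)\sum_{j\in J}(\mathbb U_{J\setminus\{j\}}f-\mathbb U_Jf)^2 .$$

Then

$$\operatorname{Var}(\mathbb U_Jf)\le\frac qn\operatorname{Var}f,\qquad \mathbb E[\mathcal J(f)^2]\le q\operatorname{Var}f .$$

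If $\mathbb E[f\mid\zeta_j]$ is constant for every $j$, the two factors can be replaced by $q^2/n^2$ and $2q^2/(n-1)$.

**Proof.** Symmetrizing $f$ leaves $\mathbb U_Jf$ unchanged and does not increase the variance, so assume that $f$ is symmetric. Let $v_s$ be the total variance of its Hoeffding components of order $s$. Then $\sum_{s\ge1}v_s=\operatorname{Var}f$, and $v_1=0$ in the last case of the lemma. Orthogonality of the components gives

$$V_n:=\operatorname{Var}(\mathbb U_Jf)=\sum_{s=1}^q\binom qs\binom ns^{-1}v_s\le\sum_{s=1}^q(q/n)^sv_s .$$

This proves both variance bounds.

Since $\mathbb U_Jf$ is the average of the $\mathbb U_{J\setminus\{j\}}f$, we have

$$\mathbb E[\mathcal J(f)^2]=n(n-1)(V_{n-1}-V_n)=(n-1)\sum_{s=1}^qs\binom qs\binom{n-1}s^{-1}v_s\le(n-1)\sum_{s=1}^qs\,x^sv_s,$$

where $x=q/(n-1)\le1/2$. It remains to note that $sx^s\le x$ for $s\ge1$ and $sx^s\le2x^2$ for $s\ge2$. $\square$

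Put

$$\gamma_i=\sum_{j\in A_i}\gamma_{ij},\qquad \gamma'=\frac1N\sum_{i\notin R}\gamma_i,\qquad t_i^\circ=t_i-\theta_i^0-\sum_{j\in A_i}\gamma_{ij}(\zeta_j).$$

Then $\mathbb E[t_i^\circ\mid\zeta_j]=0$ for all $j$, and $\|t_i^\circ\|\le2M$. Moreover,

$$\mathbb U_Jt_i=\theta_i^0+\frac1{|J|}\sum_{j\in J}\gamma_i(\zeta_j)+\mathbb U_Jt_i^\circ .\tag{7}$$

**Lemma 3.** We have

$$|\gamma|,|\gamma'|\le4M\bar q,\qquad \|\gamma\|\le2M\sqrt{\bar q},\qquad \|\gamma-\gamma'\|\le\frac{2M|R|}{\sqrt N},\qquad N\|\gamma\|^2\le\operatorname{Var}\Big(\sum_it_i\Big).$$

**Proof.** The first bound follows from $|\gamma_{ij}|\le4M$. The variables $\gamma_{ij}(\zeta_j)$, $j\in A_i$, are mutually orthogonal projections of $t_i$. Hence

$$\|\gamma_i\|^2\le q_i\sum_{j\in A_i}\|\gamma_{ij}\|^2\le4M^2q_i .$$

The triangle inequality gives the second and third bounds, by concavity of the square root and by $q_i\le N$, respectively.

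For the last bound, let $\kappa_j=\sum_{i:j\in A_i}\gamma_{ij}$. The $\kappa_j(\zeta_j)$ are mutually orthogonal projections of $\sum_i(t_i-\theta_i^0)$, and $\gamma=N^{-1}\sum_j\kappa_j$. Therefore $\operatorname{Var}(\sum_it_i)\ge\sum_j\|\kappa_j\|^2\ge N\|\gamma\|^2$. $\square$

## Appendix C: Proof of Theorem 1

*Step 1: the nuisance errors.* Let $\tilde\theta$ be the estimator (4) with all fits replaced by the true functions. We show that $\sqrt N\,\mathbb E|\hat\theta-\tilde\theta|\to0$. Because (4) is an average over $b$, it suffices to give bounds for one $b$ that do not depend on $b$.

For $i\in I_k$, we omit the superscript $kb$ and put

$$\Delta_w=\hat g_w-g_w^0,\qquad \delta_i=\hat t_{ib}-t_i,\qquad y_i=a_i(\hat h)\,\Delta_{W_i}(D_i).$$

A bar denotes expectation with the fits held fixed. With the fits held fixed, we have $\|\delta_i\|\le2r_g$ by Jensen's inequality, and $\|y_i\|\lesssim r_g$. For $k\ge1$, the $i$th summands of $\hat\theta$ and $\tilde\theta$ differ by

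$$\big(a_i(\hat h)-a_i(h^0)\big)\varepsilon_i+\big(\mathbb U_{J_b}\delta_i-\bar\delta_i\big)-\big(y_i-\bar y_i\big)+\big(\bar\delta_i-\bar y_i\big).\tag{8}$$

For $k=0$, they differ by $(\mathbb U_{J_b}\delta_i-\bar\delta_i)+\bar\delta_i$. We sum each term over $i$ and divide by $\sqrt N$.

*First term.* Condition on all covariates and treatments, and on any independent randomization used by the learners. All propensity fits are then fixed, while the $\varepsilon_i$ are independent, centered and bounded. The fit used for unit $i$ is independent of $S_i$. The normalized sum thus has $L^2$-norm $\lesssim r_h$.

*Second term.* Each fit is independent of $\zeta_{J_b}$. Lemma 2, applied conditionally on the fit, gives $\|\mathbb U_{J_b}\delta_i-\bar\delta_i\|\le2r_g\sqrt{q_i/n}$. By the triangle inequality, the normalized sum over $i\notin R$ has norm at most $2r_g\sqrt{N\bar q/n}\lesssim r_g\sqrt{B\bar q}$.

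*Third term.* Given the fits of fold $k$, the variables $y_i-\bar y_i$, $i\in I_k$, are centered, and two of them are independent unless $i\sim l$. Their sum has norm $\lesssim r_g\sqrt{e_k}$. By the triangle inequality over the folds, the normalized sum has norm $\lesssim r_g\sqrt\Lambda$.

*Fourth term.* Given all covariates, $W_i$ is independent of $X_i$ and has mean $h^0(C_i,Z_i)$. With the fits held fixed, this gives

$$\bar\delta_i-\bar y_i=\mathbb E\Big[\big(\hat h-h^0\big)(C_i,Z_i)\Big(\frac{\Delta_1(D_i)}{\hat h(C_i,Z_i)}+\frac{\Delta_0(D_i)}{1-\hat h(C_i,Z_i)}\Big)\Big].\tag{9}$$

By the Cauchy–Schwarz inequality, its absolute value is $\lesssim r_{gh}$. The normalized sum is therefore $\lesssim\sqrt N r_{gh}$ in absolute value.

Finally, the terms $\bar\delta_i$ with $i\in I_0$ contribute at most $2r_g|I_0|/\sqrt N\le2r_g\sqrt\Lambda$. All of these bounds vanish by Assumption 3.

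*Step 2: linearization.* Let $J=\bigcup_bJ_b$. By (7),

$$\sqrt N(\tilde\theta-\theta_N^0)=\frac{\sqrt N}{nB}\sum_{j\in J}\gamma'(\zeta_j)+\frac1{\sqrt N}\sum_{i\notin R\cup I_0}\rho_i+\frac1B\sum_b\frac1{\sqrt N}\sum_{i\notin R}\mathbb U_{J_b}t_i^\circ-\frac1{\sqrt N}\sum_{i\in R}\theta_i^0 .$$

The last term is $O(|R|/\sqrt N)$. The third term is an average of $B$ independent centered variables. Each has norm $\lesssim\sqrt N\bar q/n$ by Lemma 2, so the average has norm $\lesssim\bar q\sqrt{B/N}$.

The $\rho_i$ are uncorrelated. Extending the second sum to all units therefore costs $\lesssim\sqrt{(|R|+|I_0|)/N}$ in $L^2$.

In the first term, replacing $\gamma'$ by $\gamma$ costs $\lesssim|R|/\sqrt N$ by Lemma 3. Replacing the average over $J$ by the average over $[N]$ then causes a squared $L^2$-error of

$$\Big(\frac N{nB}-1\Big)\|\gamma\|^2\le\frac{\|\gamma\|^2}n\lesssim\frac{B\bar q}N .$$

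All of these errors vanish by Assumption 2. This proves the expansion.

*Step 3: the Gaussian limit.* Fix $t\in\mathbb R$. For independent centered variables $x_j$ with $|x_j|\le\beta\le1$ and total variance $v$, Taylor expansion gives

$$\big|\mathbb E e^{\mathrm it\sum_jx_j}-e^{-t^2v/2}\big|\le(|t|^3+t^4)\,\beta v.\tag{10}$$

Let $V=N^{-1}\sum_i\mathbb E[\rho_i^2\mid C,W]$. Its $i$th summand is a bounded function of $\xi_{A_i}$, so $\operatorname{Var}V\lesssim\bar d/N\to0$. Applying (10) conditionally yields

$$\mathbb E\Big[\exp\Big(\frac{\mathrm it}{\sqrt N\sigma_N}\sum_i\rho_i\Big)\Bigm|C,W\Big]-\exp\Big(-\frac{t^2\,\mathbb EV}{2\sigma_N^2}\Big)\to0\quad\text{in }L^1 .$$

The variables $\gamma(\zeta_j)/(\sqrt N\sigma_N)$ are independent centered functions of $(C,W)$. For them, (10) applies with $\beta\lesssim\bar q/\sqrt N\to0$ and $v=\|\gamma\|^2/\sigma_N^2\le1$. Since $\sigma_N^2=\|\gamma\|^2+\mathbb EV$, the characteristic function of the standardized leading term tends to $e^{-t^2/2}$.

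*Step 4: the variance.* Given $(C,W)$, the $\rho_i$ are independent and centered. Hence

$$N\sigma^2_{\rm AIPW}=\operatorname{Var}\Big(\sum_i\tau(D_i)\Big)+\sum_i\mathbb E\rho_i^2 .$$

Taking a conditional expectation does not increase the variance, so $\operatorname{Var}(\sum_i\tau(D_i))\ge\operatorname{Var}(\sum_it_i)$. Lemma 3 now gives $\sigma_N^2\le\sigma^2_{\rm AIPW}$ and $\sigma_N^2\le4M^2(\bar q+c_0^{-2})$. $\square$

## Appendix D: Proof of Theorem 2

Let $v_b$ be the sample variance of $\gamma'(\zeta_j)$, $j\in J_b$, and put

$$\tilde\sigma^2=\frac1B\sum_bv_b+\frac1N\sum_{i=1}^N\rho_i^2 .$$

The jackknife expression applied to a sample mean equals the sample variance. Thus $\hat\sigma$ and $\tilde\sigma$ are Euclidean norms of two vectors of the same length, where we set $\hat\rho_{ib}=0$ on $R$.

By (7), the jackknife coordinates of these vectors differ through the kernels $\delta_i+t_i^\circ$. For the residual coordinates, $\|\hat\rho_{ib}-\rho_i\|\lesssim r_g+r_h$ if $i\notin R\cup I_0$, and the difference is bounded otherwise. The triangle inequality and Lemma 2 give

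$$\|\hat\sigma-\tilde\sigma\|\lesssim\frac1N\sum_{i\notin R}\Big(\sqrt{q_i}\,r_g+\frac{q_i}{\sqrt n}\Big)+r_g+r_h+\sqrt{\frac{|R|+|I_0|}N}\to0 .$$

Next, $\mathbb E\tilde\sigma^2=\|\gamma'\|^2+N^{-1}\sum_i\mathbb E\rho_i^2$. Its square root differs from $\sigma_N$ by at most $\|\gamma-\gamma'\|\to0$.

A sample variance of $n\ge3$ i.i.d. variables has variance at most their fourth central moment divided by $n$. The $v_b$ are independent, so Lemma 3 gives

$$\operatorname{Var}\tilde\sigma^2\lesssim\frac{\bar q^2\|\gamma'\|^2}N+\frac{\bar d}N=o(\sigma_N^4).$$

Hence $\tilde\sigma/\sigma_N\to1$ in probability, and the same holds for $\hat\sigma/\sigma_N$. $\square$

## Appendix E: Proof of Theorem 3

We adapt Appendix C and hold the fits fixed when taking norms and expectations in the first part. By Pinsker's inequality and the overlap bounds, the product Bernoulli laws with probabilities $\hat h_j$ and $h_j^0$ are at total variation distance $\lesssim(\sum_j(\hat h_j-h_j^0)^2)^{1/2}$. Changing first $\hat h$ to $h^0$ and then $\hat g$ to $g^0$ gives

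$$\|\hat t_{ib}-t_i\|+\|\hat s_{ib}-s_i\|\lesssim r_g+\sqrt m\,r_h .$$

Decomposition (8) holds with $y_i$ replaced by $y_i^+=y_i-(\hat u_{ib}-u_i)$, which is again a function of $\xi_{A_i}$. Its first three terms are bounded as before, with $r_g+\sqrt m\,r_h$ in place of $r_g$.

Since $\mathbb E u_i=0$, the fourth term becomes

$$\bar\delta_i-\bar y_i^+=\mathbb E\big[s_i(\cdot\,;\hat g,\hat h)-s_i(\cdot\,;\hat g,h^0)\big]+\big(\mathbb E[(\Delta_1-\Delta_0)(D_i)]-\bar y_i\big).$$

The second part equals the right-hand side of (9). The absolute value of the first part is $\lesssim r_h$ times the number of treatments from $H$ in $X_i$. These parts add $O(\ell r_h/\sqrt N)=o(1)$ to the normalized sum.

Step 2 is unchanged, and we obtain

$$\sqrt N(\hat\theta^+-\theta_N^0)=\frac1{\sqrt N}\sum_i\big(\gamma(C_i)+\rho_i\big)+Q+o_P(1),\qquad Q=\frac1{\sqrt N}\sum_{i\notin R}u_i .$$

We use Ross (2011, Theorem 3.6). Suppose that centered variables $x_i$ have a dependency graph of maximal degree less than $d$, and that their sum has variance $v^2>0$. Then the Wasserstein distance between $\sum_ix_i/v$ and $\mathcal N(0,1)$ is at most a universal constant times

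$$\frac{d^2}{v^3}\sum_i\mathbb E|x_i|^3+\frac{d^{3/2}}{v^2}\Big(\sum_i\mathbb Ex_i^4\Big)^{1/2}.$$

Given $C$, the $u_i$ are bounded and centered, and this bound applies with $d=d_H$. Let $v^2=\operatorname{Var}(Q\mid C)$. The Wasserstein distance between the conditional law of $Q$ and $\mathcal N(0,v^2)$ is then

$$\lesssim\min\big\{v,\ d_H^2N^{-1/2}(v^{-2}+v^{-1})\big\},$$

which tends to zero uniformly in $v$.

Furthermore, $Nv^2$ is a sum of bounded terms $\operatorname{Cov}(u_i,u_l\mid C)$. The sum runs over pairs that are equal or adjacent in the graph defining $d_H$, and each term is a function of $C_{A_i\cup A_l}$. At most $4N\bar d\,d_H^2$ pairs of these terms are dependent. Hence $\operatorname{Var}(v^2)\lesssim\bar d\,d_H^2/N\to0$.

Now compute the characteristic function as in Step 3, with $\varsigma_N\ge\sigma_N$ as normalization. Conditioning on $(C,W)$ replaces the factor of the $\rho_i$ by a deterministic Gaussian factor, up to $o(1)$. Conditioning on $C$ does the same for $Q$. Inequality (10) handles the $\gamma(C_i)$. The three variances add up to $\varsigma_N^2$, which proves the limit.

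If $H=R=\emptyset$, then $u_i=\tau(D_i)-t_i$. Hence $\operatorname{Var}(\sum_i\tau(D_i))=\operatorname{Var}(\sum_it_i)+\operatorname{Var}(\sum_iu_i)$, and Lemma 3 gives $\varsigma_N\le\sigma_{\rm AIPW}$. $\square$

## Appendix F: Proofs of the Lower Bounds

**Proof of Theorem 4.** Let $s_0=u/(\sqrt N\sigma_N)$ and $|s|\le s_0$. By Lemma 3, $s\gamma$ and $s\rho_i$ tend to zero uniformly. Thus $P_s$ is well defined for large $N$.

Let $v_w(c,x)$ be the conditional outcome variance under $P$ at treatment $w$. Under $P_s$, the function $\tau$ becomes $\tau+s\nu$, where $\nu=v_1/h^0+v_0/(1-h^0)$. The function $\nu$ is bounded, and $\mathbb E\nu(D_i)=\mathbb E\rho_i^2$.

Under $P_s$, the scores $\psi_j=\gamma(\zeta_j)/(1+s\gamma(\zeta_j))$ are independent and centered, with variance at most $2\sigma_N^2$. For a function $f$ of $\zeta_{A_i}$ with $|f|\lesssim1$, it follows that

$$\Big|\frac d{ds}\mathbb E_sf\Big|=\Big|\mathbb E_s\Big[f\sum_{j\in A_i}\psi_j\Big]\Big|\lesssim\sqrt{q_i}\,\sigma_N,\qquad
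\Big|\frac{d^2}{ds^2}\mathbb E_sf\Big|=\Big|\mathbb E_s\Big[f\sum_{j,l\in A_i,\,j\ne l}\psi_j\psi_l\Big]\Big|\lesssim q_i\,\sigma_N^2 .\tag{11}$$

Write $\theta(s)=\theta_N^0(P_s)=N^{-1}\sum_i\mathbb E_s[(\tau+s\nu)(D_i)]$. Then

$$\theta'(0)=\frac1N\sum_i\big(\mathbb E[\gamma_i(\zeta_1)\gamma(\zeta_1)]+\mathbb E\rho_i^2\big)=\sigma_N^2 .$$

By (11), $|\theta''(s)|\lesssim\bar q\sigma_N^2$. Hence $\theta'(s)=\sigma_N^2(1+o(1))$ uniformly on $[-s_0,s_0]$.

The scores of the $\zeta_j$ and those of the outcomes are mutually orthogonal. With $f_i=\mathbb E_P[\rho_i^2\mid\zeta]$, the Fisher information of the whole sample is

$$\mathcal I(s)=(1+o(1))\Big(N\|\gamma\|^2+\sum_i\mathbb E_sf_i\Big)=(1+o(1))\,N\sigma_N^2 .$$

The last step uses $|\mathbb E_sf_i-\mathbb E_0f_i|\lesssim u\sqrt{q_i/N}$, which follows from (11).

The van Trees inequality (Gill and Levit, 1995) applies to a smooth prior density $p$ on $[-s_0,s_0]$ that vanishes at both endpoints. It states that every estimator satisfies

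$$\int\mathbb E_s\big[(T-\theta(s))^2\big]\,p(s)\,ds\ge\frac{(\int\theta'p)^2}{\int\mathcal Ip+\int(p')^2/p}.$$

For $p(s)=s_0^{-1}\cos^2(\pi s/(2s_0))$, we have $\int(p')^2/p=\pi^2/s_0^2$. Substituting proves the claim. $\square$

**Proof of Theorem 5(i).** Let $L=N/\bar d$ be the number of stars. Let $C_i$ be uniform on $[0,1]$, and let $X_i$ be the mean covariate of the neighbors of $i$. Take $h^0=1/2$, $g_0^0=0$, $g_1^0(c,x)=r\omega(x)$ and outcomes in $\{-1,1\}$. Here $\omega$ ranges over the step functions with values $\pm1$. The learners $\hat g=0$ and $\hat h=1/2$ have the stated errors.

Put $\beta=1/(4\sqrt L)$, and divide $[0,1]$ into equal cells. Consider two priors under which the values of $\omega$ on the cells are i.i.d. signs, with mean $\beta$ and $-\beta$, respectively.

The features take at most $2L$ distinct values. Given the covariates, the data therefore involve at most $2L$ of the signs. The Kullback–Leibler divergence between the two mixtures is at most

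$$2L\beta\log\frac{1+\beta}{1-\beta}\le8L\beta^2=\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. So $T\le0$ has probability at least $1/4$ under the first mixture, or $T>0$ has probability at least $1/4$ under the second.

The $X_i$ have atomless laws. As the cells are refined with $N$ fixed, $\theta_N^0$ therefore converges in probability to $r\beta$ under the first prior and to $-r\beta$ under the second. For a fine enough partition, one mixture gives probability at least $1/5$ to the event $|T-\theta_N^0|\ge r\beta/2$. The same then holds for some $\omega$. Finally, $r\beta/2=(r/8)\sqrt{\bar d/N}$. $\square$

**Proof of Theorem 5(ii).** Form as many disjoint cliques of size $\lfloor a\sqrt N\rfloor$ as possible, and leave the other units isolated. Let $C_i\sim\mathrm{Bernoulli}(\mu/N)$. Let $X_i$ be the largest covariate among the neighbors of $i$, or $0$ if there are none. Take $h^0=1/2$, $g_0^0=0$, $g_1^0(c,x)=\max(c,x)$ and independent symmetric errors $\pm1$.

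A clique contains a unit with $C_i=1$ with probability $(1+o(1))a\mu/\sqrt N$. Hence $\sqrt N\theta_N^0\to a\mu$ and $\sigma^2_{\rm AIPW}\to4+a^2\mu$. Also $\sigma_N\ge2$, because $|\rho_i|=2$.

Suppose that $\sqrt N(T_N-\theta_N^0)\xrightarrow{d}\mathcal N(0,v(\mu))$ for all $\mu\in[1,2]$, with $0\le v(\mu)<\infty$. Put $t=2/a$. The count $\sum_iC_i$ is sufficient for $\mu$, so

$$\varphi_{N,k}=\mathbb E\Big[e^{\mathrm it\sqrt NT_N}\Bigm|\sum_iC_i=k\Big]$$

does not depend on $\mu$. Along a subsequence, $\varphi_{N,k}\to\varphi_k$ for all $k$, where $|\varphi_k|\le1$. The count converges in total variation to a Poisson variable with mean $\mu$. Therefore

$$e^{-\mu}\sum_{k\ge0}\varphi_k\frac{\mu^k}{k!}=\exp\big(2\mathrm i\mu-t^2v(\mu)/2\big),\qquad\mu\in[1,2].$$

The entire function $G(z)=e^{-2\mathrm iz}\sum_k\varphi_kz^k/k!$ is thus real and positive on $[1,2]$. It follows that $G(\bar z)=\overline{G(z)}$ for all $z$. The definition of $G$ gives $|G(z)|\le\exp(|z|+2\operatorname{Im}z)$. Applying this to both $z$ and $\bar z$ yields

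$$|G(z)|\le\exp\big(|z|-2|\operatorname{Im}z|\big).$$

The function $\log|G|$ is subharmonic. Averaging it over the circle of radius $x$ around $1$ gives $\log G(1)\le1+x-4x/\pi$. The right-hand side tends to $-\infty$ as $x\to\infty$, which contradicts $G(1)>0$. $\square$

**Proof of Theorem 5(iii).** Let $Z_i$ be the network degree of $i$, and let $X_i$ indicate whether some neighbor is treated. Take $g_0^0=0$, $g_1^0(c,x)=x$ and independent symmetric errors $\pm1$. Let $h^0=1/2$, except at the degree of the center, where it is $1/2+r$ under one law and $1/2-r$ under the other. The learners $\hat g=g^0$ and $\hat h=1/2$ have the stated errors.

The two laws differ only in the treatment probability of the center. Their total variation distance is therefore $2r\le1/2$. Their EATEs differ by $2r\ell/N$, so the two events $\{|T-\theta_N^0|<r\ell/N\}$ are disjoint. The probabilities of these events under the respective laws thus sum to at most $3/2$, and one of them is at most $3/4$. $\square$
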